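\documentclass{article}

\title{One Reduction for the Hardness of Sparse and Alternative Subgroup Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\NP}{\mathcal{NP}}

\begin{document}

\maketitle

\begin{abstract}
A subgroup description singles out part of a dataset by placing intervals on features.
Bach proved that it is $\NP$-complete to find an optimal description with few features, and likewise to redescribe a given subgroup with a few other features.
His proof treats five problem variants with five reductions, starting from \textsc{Set Covering}.
In this article, we obtain all five results from one data matrix, built directly from a Boolean formula.
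The key step is to make the original description one feature too long, so that the cardinality constraint alone rules it out.
The five problems then have the same solutions, and one short argument settles them together.
We need no external result except the Cook--Levin theorem.
Further, the assumption that an alternative shares no feature with the original becomes unnecessary.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\paragraph{Motivation}

Subgroup discovery looks for a conjunction of simple conditions that separates interesting data objects from the rest.
Users may want this conjunction to be short, or they may want a second one that explains the same data objects differently.
E.g., in Table~\ref{tab:example}, the condition $(z_1 = 0) \land (z_2 = 0)$ isolates the positive data object.
The condition $x = 0$ does so as well, and it is both a shorter and an alternative description.

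\begin{table}[ht]
	\centering
	\caption{
		A dataset with four binary features and target~$y$.
		It arises from our reduction (cf.~Definition~\ref{def:encoding}) for the formula $x \land (x \lor \lnot x)$.
	}
	\begin{tabular}{lccccc}
		\toprule
		Data object & $x$ & $\lnot x$ & $z_1$ & $z_2$ & $y$ \\
		\midrule
		$\emptyset$ & 0 & 0 & 0 & 0 & 1 \\
		$\{x, z_1\}$ & 1 & 0 & 1 & 0 & 0 \\
		$\{x, z_2\}$ & 1 & 0 & 0 & 1 & 0 \\
		$\{x, \lnot x, z_1\}$ & 1 & 1 & 1 & 0 & 0 \\
		$\{x, \lnot x, z_2\}$ & 1 & 1 & 0 & 1 & 0 \\
		\bottomrule
	\end{tabular}
	\label{tab:example}
\end{table}

\paragraph{Problem statement}

The main theoretical result of Bach~\cite{bach2024} is that both wishes lead to $\NP$-complete problems.
It consists of two statements on \emph{feature-cardinality constraints} (his Propositions~7 and~8) and three on \emph{alternative subgroup descriptions} (his Propositions~11--13).
We seek a simpler proof of this entire result.

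\paragraph{Related work}

Short conjunctions have long been known to encode set covers~\cite{boley2009, haussler1988}.
Bach adapts this encoding for his first statement and reaches the other four by further reductions, adding features in one step and a data object in another.
His is the simplest proof of all five statements that we know.
The individual devices in our construction are standard, and Section~\ref{sec:related-work} credits them.

\paragraph{Contributions}

We make two contributions.

First, we replace the five reductions by one.
It starts from satisfiability, so the hardness of a covering problem is no longer a prerequisite.
The whole proof consists of Definition~\ref{def:encoding} and Appendices~\ref{sec:proof-encoding} and~\ref{sec:proof-main}.

Second, the proof permits overlap between the features of the original and the alternative description.
Bach lists this case as future work.

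\paragraph{Outline}

Section~\ref{sec:fundamentals} fixes notation.
Section~\ref{sec:approach} gives the reduction and states the results.
Section~\ref{sec:related-work} compares our proof with earlier ones.
Section~\ref{sec:conclusion} sums up.
The proofs are in Appendix~\ref{sec:appendix}.

\section{Fundamentals of Subgroup Discovery}
\label{sec:fundamentals}

In this section, we restate the setting of~\cite{bach2024}, using sets instead of binary vectors.

\paragraph{Dataset}

A dataset is a matrix~$X$ with $m$~rows (data objects) and $n$~columns (features).
A target $y \in \{0,1\}^m$ labels each data object as positive~(1) or negative~(0).

\begin{definition}[Subgroup]
	A \emph{subgroup}~$B$ assigns each feature~$j$ an interval $[\mathit{lb}_j, \mathit{ub}_j]$, whose endpoints may be infinite.
	Feature~$j$ \emph{excludes} data object~$i$ if $X_{ij}$ lies outside this interval.
	The \emph{members}~$M(B)$ are the data objects that no feature excludes.
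	The \emph{selected features}~$S(B)$ are those that exclude some data object.
	The subgroup is \emph{perfect} if $M(B)$ is the set of positive data objects.
\end{definition}

\paragraph{Subgroup quality}

A function~$Q$ rates each subgroup, given $X$ and~$y$.
Like Bach, we require that its maximal value characterizes perfection:
\begin{description}
	\item[(Q)] On each dataset containing both classes, $Q$ has an upper bound that a subgroup attains if and only if it is perfect.
\end{description}
The standard example is Weighted Relative Accuracy.
It equals $(p \cdot m^- - q \cdot m^+)/m^2$ for a subgroup containing $p$ of the $m^+$~positive and $q$ of the $m^-$~negative data objects.

\paragraph{Computational model}

As usual, $\NP$-completeness refers to decision versions.
For a search problem, we ask whether a solution exists.
For an optimization problem, we ask whether a feasible subgroup reaches a given objective value~$t$.
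Numbers in the input are rational.
Objectives and dissimilarities are computable in polynomial time from the input, $M(B)$, and~$S(B)$.

We use one external result, the Cook--Levin theorem~\cite{cook1971, levin1973}:
Deciding whether a Boolean formula in conjunctive normal form (CNF) is satisfiable is $\NP$-complete.

\section{Constrained Subgroup Discovery}
\label{sec:approach}

In this section, we first turn a formula into a dataset (cf.~Section~\ref{sec:encoding}).
We then state the consequences for feature-cardinality constraints (cf.~Section~\ref{sec:cardinality}) and for alternative descriptions (cf.~Section~\ref{sec:alternatives}).

\subsection{Encoding a Formula as a Dataset}
\label{sec:encoding}

Let $\varphi$ be a CNF formula with $k \geq 1$ variables, and view each clause as a set of literals.
We assume that $\varphi$ contains the clause $\{x, \lnot x\}$ for every variable~$x$, since adding these clauses does not affect satisfiability.

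\begin{definition}[Dataset of a formula]
	Let $Z$ be a nonempty set of new symbols.
	The features are the $2k$~literals and the elements of~$Z$.
	The data objects are the following sets of features, each written as its 0/1 indicator row:
	\[
		\emptyset \quad \text{(positive)}, \qquad
		c \cup \{z\} \ \text{ for each clause } c \text{ and each } z \in Z \quad \text{(negative)}.
	\]
	For a feature set~$C$, let $B_C$ be the subgroup with the interval $[0,0]$ on~$C$ and no restriction elsewhere.
	\label{def:encoding}
\end{definition}

The members of~$B_C$ are the data objects disjoint from~$C$.
Also, $S(B_C) = C$, because every feature occurs in some data object.
In particular, $B_Z$ selects~$Z$ and has $\emptyset$ as its only member.
Obtaining this member set with at most $k$~features, without using all of~$Z$, amounts to satisfying~$\varphi$ (cf.~Appendix~\ref{sec:proof-encoding}):

\begin{proposition}[Correctness of the encoding]
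	In the dataset of Definition~\ref{def:encoding}:
	\begin{enumerate}[noitemsep, label=(\alph*)]
		\item If $\varphi$ is satisfiable, then some subgroup~$B$ has $M(B) = \{\emptyset\}$, $|S(B)| = k$, and $S(B) \cap Z = \emptyset$.
		\item If some subgroup~$B$ has $M(B) = \{\emptyset\}$, $|S(B)| \leq k$, and $Z \not\subseteq S(B)$, then $\varphi$ is satisfiable.
	\end{enumerate}
	\label{prop:encoding}
\end{proposition}

We will take $|Z| = k+1$, which makes the condition $Z \not\subseteq S(B)$ automatic.

\subsection{Feature-Cardinality Constraints}
\label{sec:cardinality}

\paragraph{Concept}

Given a threshold $k \in \mathbb{N}$ as part of the input, we call a subgroup~$B$ \emph{sparse} if $|S(B)| \leq k$.

\paragraph{Time complexity}

The following statement comprises Propositions~7 and~8 of~\cite{bach2024} (cf.~Appendix~\ref{sec:proof-main}):

\begin{proposition}[Complexity of finding sparse subgroups]
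	The following problems are $\NP$-complete:
	\begin{enumerate}[noitemsep, label=(P\arabic*)]
		\item Find a sparse perfect subgroup.
		\item Maximize~$Q$ over sparse subgroups, for any $Q$ satisfying~(Q).
	\end{enumerate}
	\label{prop:cardinality}
\end{proposition}

\subsection{Alternative Subgroup Descriptions}
\label{sec:alternatives}

\paragraph{Concept}

The input now also contains an \emph{original} subgroup with members~$M_0$ and selected features~$S_0$.
A similarity $\mathrm{sim}$ compares member sets, and a dissimilarity $\mathrm{dis}$ compares feature sets.

\begin{definition}[Alternative]
	Given a threshold~$\tau$, a subgroup~$B$ is an \emph{alternative} if $\mathrm{dis}(S(B), S_0) \geq \tau$.
	If the input lists further existing subgroups, $B$ must satisfy the same inequality for their feature sets.
\end{definition}

The threshold may be a constant or be computed from $k$ and~$S_0$ in polynomial time.
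For nonempty $M_0$ and~$S_0$, we assume:
\begin{description}[noitemsep]
	\item[(Sim)] $\mathrm{sim}(M, M_0) < \mathrm{sim}(M_0, M_0)$ whenever $M \neq M_0$.
	\item[(Dis)] $\mathrm{dis}(S, S_0) \geq \tau$ whenever $|S| = k$ and $S \cap S_0 = \emptyset$.
\end{description}
(Sim) is Bach's assumption and holds for the Hamming and Jaccard similarities.
(Dis) is weaker than what he uses.
He assumes that the dissimilarity constraint forbids all features of~$S_0$, and his proof also relies on its permitting feature sets that avoid~$S_0$.
We retain only the second property.
Some property of this kind is indispensable, since a constraint that rejects everything makes the problem trivial.
Bach's \emph{deselection} constraint $|S_0 \setminus S| \geq \min(\tau_{\text{abs}}, |S_0|)$ satisfies (Dis) for every~$\tau_{\text{abs}}$.

\paragraph{Time complexity}

The following statement contains Propositions~11--13 of~\cite{bach2024} (cf.~Appendix~\ref{sec:proof-main}):

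\begin{proposition}[Complexity of finding sparse alternatives]
	Under (Dis), the following problems are $\NP$-complete:
	\begin{enumerate}[noitemsep, label=(P\arabic*), start=3]
		\item Given a perfect original, find a sparse alternative~$B$ with $M(B) = M_0$.
		\item Given an imperfect original, find a sparse alternative~$B$ with $M(B) = M_0$.
		\item Maximize $\mathrm{sim}(M(B), M_0)$ over sparse alternatives, for any $\mathrm{sim}$ satisfying~(Sim).
	\end{enumerate}
	\label{prop:alternatives}
\end{proposition}

Bach's definitions do not require the original to be sparse, but the original in his reduction is.
A smaller set~$Z$ covers this case too (cf.~Appendix~\ref{sec:proof-sparse}):

\begin{proposition}[Complexity with a sparse original]
	Assume (Dis), and assume that every sparse alternative must omit at least one feature of~$S_0$ if $S_0 \neq \emptyset$.
	Then (P3)--(P5) remain $\NP$-complete for inputs with $|S_0| = k$.
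	\label{prop:sparse}
\end{proposition}

The additional assumption holds in Bach's setting without overlap, and for the deselection constraint with any $\tau_{\text{abs}} \geq 1$.

\section{Related Work}
\label{sec:related-work}

In this section, we compare our proof with its closest predecessor and trace the origins of its ingredients.

\paragraph{Constrained subgroup discovery}

Bach~\cite{bach2024} reduces \textsc{Set Covering} to (P1), (P1) to (P2) and (P3), (P3) to (P4), and the exact alternative problem to (P5); see~\cite{bach2025} for the conference version.
To supply an original subgroup, he appends copies of the target as features.
Each copy solves (P1) on its own.
Hence, the enlarged dataset is useless for (P1) and (P2), and the dissimilarity constraint must forbid every copy.
In contrast, our features in~$Z$ help only if all $k+1$ are selected, which no sparse subgroup can afford.
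This difference lets one matrix serve all five problems and removes the assumption on overlap.

Overall, we use one reduction instead of five and one data matrix instead of three.
We also bypass the three reductions that lead from satisfiability to \textsc{Set Covering} in~\cite{karp1972}.
The simplification concerns the result as a whole:
For (P1) alone, with the hardness of \textsc{Set Covering} granted, the classical argument is no longer than ours.

\paragraph{Short conjunctions}

Haussler~\cite{haussler1988} derives the hardness of finding a shortest consistent conjunction from set covering.
Boley and Grosskreutz~\cite{boley2009} do the same for shortest equivalent subgroup descriptions, and Bach builds on their proof.
We take the single positive data object, from which all others must be told apart, from this line of work.
Representing a truth assignment by $k$~literals that meet all pairs $\{x, \lnot x\}$ is the folklore reduction from satisfiability to \textsc{Hitting Set}.

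\paragraph{Second solutions}

Planting a known solution in a formula, e.g., by adding a new symbol to every clause, is a standard device for questions about unique or additional solutions; see~\cite{blass1982, egidy2025, yato2003} for this area.
Our negative data objects follow this idea, as they are the clauses of $\varphi \lor \bigwedge_{z \in Z} z$.
What we add is the choice of a planted solution just above the cardinality threshold, which makes Bach's five problems coincide.

\paragraph{Other hardness results}

Mihel\v{c}i\'c and Kurdija~\cite{mihelcic2023} prove $\NP$-completeness for variants of redescription mining, using \textsc{Clique} and \textsc{Set Covering}.
Yang et al.~\cite{yang2026} prove hardness of choosing an optimal union of regions under a support constraint, using \textsc{Subset Sum}.
Both works concern problems different from ours.

\section{Conclusions and Future Work}
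\label{sec:conclusion}

\subsection{Conclusions}

We proved the five $\NP$-completeness results of~\cite{bach2024} with a single reduction from satisfiability.
On the constructed data matrix, all five problems ask for a set of $k$~literals that meets every clause.
The argument also shows that finding alternatives stays hard when original features may be reused.

\subsection{Future Work}

Our reduction relies on the cardinality constraint and on a threshold~$k$ that grows with the formula.
It does not address alternatives without this constraint or the quality of approximate solutions.
One could ask whether these questions admit a similarly uniform treatment.

\appendix

\section{Appendix: Proofs}
\label{sec:appendix}

\subsection{Proof of Proposition~\ref{prop:encoding}}
\label{sec:proof-encoding}

\begin{proof}
(a) Let $C$ consist of the $k$~literals that are true under a satisfying assignment.
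It meets every clause and thus every data object except~$\emptyset$.
Take $B = B_C$.

(b) Fix $z \in Z \setminus S(B)$, and let $c$ be a clause.
Some feature $j \in S(B)$ excludes $c \cup \{z\}$.
Since $j$ does not exclude~$\emptyset$, these two data objects differ in feature~$j$, i.e., $j \in c \cup \{z\}$.
As $j \neq z$, we get $j \in c$.
Thus, $S(B)$ meets every clause.
In particular, it meets the $k$~disjoint pairs $\{x, \lnot x\}$.
Having at most $k$~elements, it consists of exactly one literal from each pair.
Making these literals true satisfies~$\varphi$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:cardinality} and~\ref{prop:alternatives}}
\label{sec:proof-main}

\begin{proof}
\emph{Hardness.}
Given~$\varphi$ with $k$~variables, build the dataset of Definition~\ref{def:encoding} with $|Z| = k+1$.
Use $k$ as the cardinality threshold and $B_Z$ as the original and only existing subgroup, so $M_0 = \{\emptyset\}$ and $S_0 = Z$.
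This original is perfect.
For (P4), swap the two class labels, which makes it imperfect and affects nothing else in that problem.
Set $t = Q(B_Z)$ for (P2) and $t = \mathrm{sim}(M_0, M_0)$ for (P5).
All of this takes polynomial time.

By (Q) and (Sim), each of the five problems now asks for a sparse subgroup~$B$ with $M(B) = \{\emptyset\}$, which in (P3)--(P5) must also be an alternative.
If $\varphi$ is satisfiable, Proposition~\ref{prop:encoding}(a) provides such a subgroup, and it is an alternative by~(Dis).
Conversely, such a subgroup cannot select all $k+1$ features of~$Z$, so $\varphi$ is satisfiable by Proposition~\ref{prop:encoding}(b).

\emph{Membership in~$\NP$.}
Given a solution for an arbitrary input, shrink each feature's interval to the smallest one containing the same values of that column.
If it contains none, use $[+\infty, +\infty]$.
Every feature excludes the same data objects as before, so $M(B)$ and $S(B)$ are unchanged.
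All endpoints are now infinite or entries of~$X$.
They form a certificate of polynomial size, from which the constraints and the objective can be checked in polynomial time.
\end{proof}

Hardness of \emph{finding} an optimum in (P2) or (P5) does not even need the objective to be efficiently computable.
On the instances above, any optimal subgroup has the member set $\{\emptyset\}$ exactly if $\varphi$ is satisfiable.

\subsection{Proof of Proposition~\ref{prop:sparse}}
\label{sec:proof-sparse}

\begin{proof}
Repeat the preceding proof for (P3)--(P5) with $|Z| = k$.
The size of~$Z$ served only to ensure $Z \not\subseteq S(B)$, which now holds for every sparse alternative by assumption.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{bach2024}
J.~Bach.
Using Constraints to Discover Sparse and Alternative Subgroup Descriptions.
arXiv:2406.01411, 2024.
Proposition numbers refer to version~2.

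\bibitem{bach2025}
J.~Bach.
Subgroup Discovery with Small and Alternative Feature Sets.
\emph{Proc. ACM Manag. Data} (SIGMOD), 2025.
doi:10.1145/3725358.

\bibitem{blass1982}
A.~Blass and Y.~Gurevich.
On the Unique Satisfiability Problem.
\emph{Information and Control} 55, 80--88, 1982.

\bibitem{boley2009}
M.~Boley and H.~Grosskreutz.
Non-Redundant Subgroup Discovery Using a Closure System.
\emph{Proc. ECML PKDD}, 2009.

\bibitem{cook1971}
S.~A. Cook.
The Complexity of Theorem-Proving Procedures.
\emph{Proc. STOC}, 151--158, 1971.

\bibitem{egidy2025}
F.~Egidy, C.~Gla{\ss}er, and F.~Godau.
The Complexity of Computing Second Solutions.
\emph{Proc. MFCS}, LIPIcs 345, Article~43, 2025.

\bibitem{haussler1988}
D.~Haussler.
Quantifying Inductive Bias: AI Learning Algorithms and Valiant's Learning Framework.
\emph{Artificial Intelligence} 36(2), 177--221, 1988.

\bibitem{karp1972}
R.~M. Karp.
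Reducibility among Combinatorial Problems.
In \emph{Complexity of Computer Computations}, 85--103, 1972.

\bibitem{levin1973}
L.~A. Levin.
Universal Sequential Search Problems.
\emph{Problems of Information Transmission} 9(3), 265--266, 1973.

\bibitem{mihelcic2023}
M.~Mihel\v{c}i\'c and A.~S. Kurdija.
On the Complexity of Redescription Mining.
\emph{Theoretical Computer Science}, 2023.

\bibitem{yang2026}
L.~Yang, Q.~Huang, N.~van Stein, T.~B\"ack, M.~van Leeuwen, and Z.~Li.
Optimal Subgroup Discovery at Every Support Threshold.
arXiv:2611.03053, 2026.

\bibitem{yato2003}
T.~Yato and T.~Seta.
Complexity and Completeness of Finding Another Solution and Its Application to Puzzles.
\emph{IEICE Trans. Fundamentals} E86-A(5), 1052--1060, 2003.

\end{thebibliography}

\end{document}
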